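\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\PC}{\overline{\mathcal P}_{\infty}}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\bfseries In Infinite Dimension, Every Firmly Nonexpansive
Operator Is a Limit of Products of Proximity Operators}
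\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
By the Baillon-Haddad theorem, a gradient step of length $1/\beta$ on a
convex function with $\beta$-Lipschitz gradient is firmly nonexpansive.
These steps are exactly the proximity operators. We prove a converse in
every infinite-dimensional real Hilbert space: each firmly nonexpansive
operator is a limit, uniformly on bounded sets, of products of proximity
operators acting on the same space. This fails in every finite dimension
$n\geq 2$. With $N$ factors, the worst-case relative error lies between
constant multiples of $(\ln N)^{-1}$ and $(\ln N)^{-1/3}$. In infinite
dimension we also show that every invertible linear operator $L$ with
$\|L\|<1$ is an exact product of at most $\exp(500/(1-\|L\|))$ positive
contractions. This bound is optimal up to the constant in the exponent,
even if nonlinear proximity operators are allowed as factors.
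\end{abstract}

\noindent
\textbf{2020 Mathematics Subject Classification:}\\
Primary 47H09, 47H05; Secondary 47A68, 47H20, 52A41, 90C25.

\noindent
\textbf{Key Words:}\\
Baillon-Haddad theorem, firmly nonexpansive operator, gradient descent,
Hilbert's inequality, product of positive contractions, proximity
operator, resolvent, triangular truncation.

\section{Introduction}

Let $\HH$ be a real Hilbert space, denote its scalar product by
$\scal{\cdot}{\cdot}$ and its norm by $\|\cdot\|$, and set
$q=\|\cdot\|^2/2$. Given $\nu>0$, an operator $T\colon\HH\to\HH$ is called
$\nu$-cocoercive if
\begin{equation}
\label{e:coco}
(\forall x\in\HH)(\forall y\in\HH)\quad
\scal{x-y}{Tx-Ty}\geq\nu\|Tx-Ty\|^2,
\end{equation}
and firmly nonexpansive if this holds with $\nu=1$. The firmly
nonexpansive operators are the resolvents $(\Id+A)^{-1}$ of the maximal
monotone operators $A$ \cite{Mint62}. If $A$ is the subdifferential of a
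member of $\Gamma_0(\HH)$, the set of proper lower semicontinuous convex
functions on $\HH$, then its resolvent is called a proximity operator
\cite{More65}. Both classes occur in the theorem of Baillon and Haddad
\cite{Bail77}, in the form that Bauschke and Combettes obtained by
combining it with results of Moreau.

\begin{theorem}
\label{t:BH}
\emph{\cite[Theorem~2.1]{Baus10}}
For $f\in\Gamma_0(\HH)$ and $\beta>0$, the following statements are
equivalent.
\begin{enumerate}
\item $f$ is Fr\'echet differentiable on $\HH$, with a $\beta$-Lipschitz
gradient.
\item $f^*-q/\beta$ is convex.
\item $f$ is Fr\'echet differentiable on $\HH$, and $\Id-\nabla f/\beta$
is a proximity operator.
\item $f$ is Fr\'echet differentiable on $\HH$, with a
$1/\beta$-cocoercive gradient.
\end{enumerate}
\end{theorem}

Conversely, each proximity operator is a gradient step on a Moreau
envelope. The set of proximity operators on $\HH$ is therefore
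\begin{equation}
\label{e:P}
\PP=\big\{\Id-\nabla f\mid f\colon\HH\to\RR\text{ convex and
differentiable, }\nabla f\text{ nonexpansive}\big\}.
\end{equation}

The question on open convex domains that closes \cite{Baus10} has been
answered in \cite{Pere21} and, by a simpler argument, in \cite{Wach22}.
Another question is suggested by \cite[Remark~2.2]{Baus10}. It is observed
there that being a proximity operator is more precise information than
being firmly nonexpansive, and that the forward-backward algorithm can be
written with proximity operators alone. For a single step the gain in
information is considerable, since proximity operators satisfy a cyclic
inequality \cite[Section~3.2]{Comb18} and the linear ones are
self-adjoint. An algorithm, however, composes many steps. How much of this
gain survives composition?

The closest results that we know are of two kinds. Products of positive
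linear operators, with no constraint on their norms, were characterized by
Ballantine \cite{Ball68} and Wu \cite{Wu88}, and products of orthogonal
projections were studied by Oikhberg \cite{Oikh99}. In the nonlinear
setting, Goujon \cite{Gouj26} and Murari, Furuya, and Sch\"onlieb
\cite{Mura26} recently approximated nonexpansive maps on compact subsets
of Euclidean spaces by networks in which projections or convex gradient
steps alternate with nonexpansive affine maps. Those networks may pass
through spaces of larger dimension. Here we allow neither additional
variables nor interposed affine maps, and we require uniform approximation
on balls of $\HH$, so that no direction of the space is free to serve as
storage.

We show that, in infinite dimension, nothing survives beyond what firm
nonexpansiveness of the factors already implies. In Section~\ref{sec:2} we
approximate an arbitrary firmly nonexpansive operator on an
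infinite-dimensional space by a product of $N$ proximity operators, with
relative error $11(\ln N)^{-1/3}$. We then characterize the closed
semigroup generated by $\PP$ in such a space. The approximation fails in
finite dimension $n\geq 2$, and it does not extend to averaged operators.
In Section~\ref{sec:3} we prove a rigidity theorem for products of $N$
proximity operators, which shows that the worst-case error is at least of
order $1/\ln N$. Section~\ref{sec:4} gives exact factorizations of linear
operators in infinite dimension.

{\bfseries Notation and background.}
A product of operators always means a finite composition. We write $\PP_N$
for the set of products of $N$ members of $\PP$, and $\PC$ for the closure
of $\bigcup_N\PP_N$ under uniform convergence on bounded sets. Since its
members are nonexpansive, $\PC$ is stable under composition. A positive
contraction is a self-adjoint linear operator $P$ with
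$0\preceq P\preceq\Id$; by \eqref{e:P}, it belongs to $\PP$. Standard
facts on conjugates $f^*$, subdifferentials $\partial f$, and monotone
operators can be found in \cite{Baus17}.

\section{A converse Baillon-Haddad theorem}
\label{sec:2}

We first record two properties of a classical matrix. For $N\geq 2$, let
$\Lambda$ be the $N\times N$ matrix with entries $\Lambda_{kj}=1/(k-j)$ if
$j<k$, and $\Lambda_{kj}=0$ otherwise. Hilbert's inequality
\cite[Theorem~294]{Hard52} states that
\begin{equation}
\label{e:hilbert}
\|\Lambda-\Lambda^{\top}\|\leq\pi.
\end{equation}
The row sums $h_k=\sum_j\Lambda_{kj}$ satisfy $\ln k\leq h_k\leq 1+\ln k$.
Hence $|h_k-\ln N|\leq\max\{1,\ln(N/k)\}$, and
\begin{equation}
\label{e:rows}
\frac1N\sum_{k=1}^N|h_k-\ln N|^2\leq 1+\int_0^1(\ln t)^2\,dt<4.
\end{equation}
Thus $\Lambda$ acts on constant vectors almost as multiplication by
$\ln N$, although its skew part is bounded independently of $N$. This is
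the usual proof that triangular truncation is unbounded \cite{Kwap70}.

We also need an interpolation result. Its proof is Fitzpatrick's
construction \cite{Fitz88}, carried out for a general symmetric form as in
\cite{Simo07}.

\begin{proposition}
\label{p:interp}
Let $D$ be a nonempty subset of a real Hilbert space $\KK$, let
$M\colon\KK\to\KK$ be bounded, linear, and self-adjoint, and let $\nu>0$.
Suppose that $\scal{\xi-\zeta}{M(\xi-\zeta)}\geq\nu\|\xi-\zeta\|^2$ for
all $\xi$ and $\zeta$ in $D$. Then there is a differentiable convex
function $g\colon\KK\to\RR$ such that $\nabla g$ is $\nu$-cocoercive and
$\nabla g(M\xi)=\xi$ for every $\xi\in D$.
\end{proposition}
\begin{proof}
Set $M'=M-\nu\Id$ and
$\varphi=\sup_{\zeta\in D}\big(\scal{\cdot}{M'\zeta}
-\frac12\scal{\zeta}{M'\zeta}\big)$. For $\xi$ and $\zeta$ in $D$,
\[
\scal{\xi}{M'\zeta}-\tfrac12\scal{\zeta}{M'\zeta}
=\tfrac12\scal{\xi}{M'\xi}-\tfrac12\scal{\xi-\zeta}{M'(\xi-\zeta)}
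\leq\tfrac12\scal{\xi}{M'\xi}.
\]
At $\xi\in D$ the supremum is therefore attained for $\zeta=\xi$. Hence
$\varphi\in\Gamma_0(\KK)$ and $M'\xi\in\partial\varphi(\xi)$, so that
$M\xi\in\partial(\varphi+\nu q)(\xi)$. Now take $g=(\varphi+\nu q)^*$ and
apply Theorem~\ref{t:BH} with $\beta=1/\nu$.
\end{proof}

The following theorem is our main result.

\begin{theorem}
\label{t:main}
Suppose that $\HH$ is infinite-dimensional. Let $T\colon\HH\to\HH$ be
firmly nonexpansive, let $z\in\HH$, and let $N\geq 2$. Then there exists
$\Phi\in\PP_N$ such that
\begin{equation}
\label{e:main}
(\forall x\in\HH)\quad
\|\Phi x-Tx\|\leq\frac{11}{(\ln N)^{1/3}}\,\|x-z\|.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $z=Tz=0$. Indeed, suppose that the factors
$\Id-\nabla f_k$ work at $0$ for the operator $x\mapsto T(z+x)-Tz$. To get
factors for $T$ at $z$, replace each $f_k$ by $f_k(\cdot-z)$ and add
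$\scal{\cdot}{z-Tz}$ to the last one. Set
\[
\ell=\ln N,\qquad\mu=\ell^{-1/3},\qquad\nu=\mu/2,\qquad
s_k=(k-1)/N\quad(1\leq k\leq N).
\]
If $\mu\geq 1/11$, then $\Phi=\Id$ satisfies \eqref{e:main}. So assume
that $\ell>11^3$.

\emph{Step 1: Convex functions on $\KK=\HH\oplus\HH$.}
Define linear operators from $\KK$ to $\HH$ by $\sigma(u,w)=u+w$ and
$p(u,w)=(1-\mu)u+\mu w$. The skew part of $p^*\sigma$ is
\[
J=\tfrac12(p^*\sigma-\sigma^*p)\colon(u,w)\mapsto(\tfrac12-\mu)(w,-u).
\]
We have $\|p\|\leq 1$ and $\|J\|\leq 1/2$, and the operators
\begin{equation}
\label{e:M}
M_k=p^*(\sigma-s_kp)-J
\end{equation}
are self-adjoint. Let $D=\{(x-Tx,Tx)\mid x\in\HH\}$. If $\xi=(u,w)$ is a
difference of two points of $D$, then $\scal{u}{w}\geq 0$ because $T$ is
firmly nonexpansive. Consequently
\begin{align*}
\scal{\xi}{M_k\xi}
&=\scal{(1-\mu)u+\mu w}{(1-s_k+s_k\mu)u+(1-s_k\mu)w}\\
&\geq\mu(1-\mu)\big(\|u\|^2+\|w\|^2\big)\geq\nu\|\xi\|^2.
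\end{align*}
Proposition~\ref{p:interp} provides convex functions $g_k\colon\KK\to\RR$
with $\nu$-cocoercive gradients such that
\begin{equation}
\label{e:g}
(\forall\zeta\in D)\quad\nabla g_k(M_k\zeta)=\zeta.
\end{equation}

\emph{Step 2: The factors.}
Let $\Theta$ be the operator on the Hilbert direct sum $\KK^N$ whose
blocks are
\[
\Theta_{kk}=\frac{\pi}{2\ell}\Id,\qquad
\Theta_{kj}=\frac{J}{\ell(k-j)}\quad(j\neq k).
\]
It is self-adjoint since $J^*=-J$, and \eqref{e:hilbert} gives
$0\preceq\Theta\preceq(\pi/\ell)\Id$. Because $\HH$ is
infinite-dimensional, there is a linear isometry $V\colon\KK^N\to\HH$. Set
$B=V\Theta^{1/2}$ and write $B(\xi_1,\ldots,\xi_N)=\sum_kB_k\xi_k$. Then
\begin{equation}
\label{e:B}
B_k^*B_j=\Theta_{kj}\quad\text{and}\quad\|B\|^2\leq\pi/\ell.
\end{equation}
Define
\[
A_k=p+\sqrt N\,B_k\colon\KK\to\HH\quad\text{and}\quad
f_k=\frac1N\,g_k\circ A_k^*.
\]
We have
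\begin{equation}
\label{e:A}
\frac{\|A_k\|^2}{N}\leq\frac2N+\frac{2\pi}{\ell}\leq\frac8\ell\leq\nu.
\end{equation}
Since $\nabla g_k$ is $1/\nu$-Lipschitz, the convex function $f_k$ has a
nonexpansive gradient. By \eqref{e:P},
$\Phi=(\Id-\nabla f_N)\cdots(\Id-\nabla f_1)$ belongs to $\PP_N$.

\emph{Step 3: An approximate orbit.}
Fix $x\in\HH$ and set $\zeta=(u,w)=(x-Tx,Tx)$, so that $\sigma\zeta=x$.
Since $\scal{u}{w}\geq 0$, we have $\|\zeta\|\leq\|x\|$ and
$\|u-w\|\leq\|x\|$. For $0\leq k\leq N$, set
\[
y_k=x-\frac1N\sum_{j\leq k}A_j\zeta=x-\frac kN\,p\zeta-c_k,
\quad\text{where}\quad c_k=\frac1{\sqrt N}\sum_{j\leq k}B_j\zeta.
\]
Note that $\|c_k\|\leq\|B\|\,\|x\|$. Since $x-p\zeta=Tx+\mu(u-w)$,
\begin{equation}
\label{e:yN}
\|y_N-Tx\|\leq\big(\mu+\sqrt{\pi/\ell}\big)\|x\|\leq 2\mu\|x\|.
\end{equation}
Next, consider the residuals $r_k=A_k^*y_{k-1}-M_k\zeta$. By \eqref{e:B},
$\sqrt N\,B_k^*c_{k-1}=(h_k/\ell)J\zeta$. Together with \eqref{e:M}, this
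gives
\[
r_k=\Big(1-\frac{h_k}{\ell}\Big)J\zeta-p^*c_{k-1}
+\sqrt N\,B_k^*x-s_k\sqrt N\,B_k^*p\zeta.
\]
We estimate the quadratic mean over $k$ of each term. For the first one it
is at most $\|x\|/\ell$, by \eqref{e:rows}. For each of the other three it
is at most $\|B\|\,\|x\|$, by the bound on $c_{k-1}$ and the identity
$\sum_k\|B_k^*y\|^2=\|B^*y\|^2$. Therefore
\begin{equation}
\label{e:r}
\frac1N\sum_{k=1}^N\|r_k\|^2
\leq\Big(\frac1\ell+3\sqrt{\frac\pi\ell}\,\Big)^2\|x\|^2
\leq\frac{36}{\ell}\|x\|^2.
\end{equation}

\emph{Step 4: The true orbit.}
Let $x_0=x$ and $x_k=x_{k-1}-\nabla f_k(x_{k-1})$. Set $e_k=x_k-y_k$ and
$\delta_k=\nabla g_k(A_k^*x_{k-1})-\zeta$. Then $e_0=0$ and
$e_k=e_{k-1}-A_k\delta_k/N$. By \eqref{e:g} and cocoercivity,
\[
\scal{A_k^*e_{k-1}+r_k}{\delta_k}
=\scal{A_k^*x_{k-1}-M_k\zeta}{\delta_k}\geq\nu\|\delta_k\|^2.
\]
Using \eqref{e:A}, we obtain
\[
\|e_k\|^2\leq\|e_{k-1}\|^2
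+\frac{2\scal{r_k}{\delta_k}-\nu\|\delta_k\|^2}{N}
\leq\|e_{k-1}\|^2+\frac{\|r_k\|^2}{N\nu}.
\]
Summation and \eqref{e:r} yield
$\|e_N\|^2\leq 36\|x\|^2/(\ell\nu)=72\mu^2\|x\|^2$. Thus
$\|\Phi x-y_N\|\leq 9\mu\|x\|$, and \eqref{e:main} follows from
\eqref{e:yN}.
\end{proof}

We can now describe $\PC$ without reference to convexity. A
\emph{contracting path} on a ball $X\subset\HH$ is a continuous, piecewise
continuously differentiable curve $(T_s)_{0\leq s\leq 1}$ in the space of
bounded maps $X\to\HH$, with the supremum norm, such that $T_0=\Id$ and
$s\mapsto\|T_sx-T_sy\|$ is nonincreasing for all $x$ and $y$ in $X$. For
finite sets of points, such motions are studied in discrete geometry; see
\cite{Chen11}.

\begin{theorem}
\label{t:char}
Suppose that $\HH$ is infinite-dimensional and let $T\colon\HH\to\HH$. The
following statements are equivalent.
\begin{enumerate}
\item
\label{t:chari}
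$T\in\PC$.
\item
\label{t:charii}
$T$ is a limit, uniformly on bounded sets, of products of firmly
nonexpansive operators.
\item
\label{t:chariii}
For every ball $X$ and every $\varepsilon>0$, there is a contracting path
on $X$ such that $\sup_{x\in X}\|T_1x-Tx\|\leq\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:chari}$\Rightarrow$\ref{t:chariii}:
Let $P$ be firmly nonexpansive and set $P_s=(1-s)\Id+sP$. Given $x$ and
$y$, set $w=Px-Py$ and $u=x-y-w$. Then $\scal{u}{w}\geq 0$, so
$\|P_sx-P_sy\|=\|w+(1-s)u\|$ is nonincreasing on $[0,1]$. Treating the
factors in this way one after the other, we join $\Id$ to any member of
$\PP_N$ by a path that is contracting on every ball.

\ref{t:chariii}$\Rightarrow$\ref{t:charii}:
Consider an interval on which the path is continuously differentiable. For
$s$ in this interval, the set $\{(T_sx,-\dot T_sx)\mid x\in X\}$ is
monotone, and so it lies in the graph of a maximal monotone operator
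$A_s$. For $h>0$, the resolvent $R=(\Id+hA_s)^{-1}$ maps
$T_sx-h\dot T_sx$ to $T_sx$. If $s-h$ lies in the interval, it follows that
\[
\|RT_{s-h}x-T_sx\|\leq\|T_{s-h}x-T_sx+h\dot T_sx\|=o(h),
\]
uniformly in $s$ and in $x\in X$. Compose these resolvents along a fine
partition of $[0,1]$ that contains the break points. By nonexpansiveness,
the total error is at most the sum of the individual errors. Hence the
products converge to $T_1$ uniformly on $X$ as the mesh tends to $0$.

\ref{t:charii}$\Rightarrow$\ref{t:chari}:
By Theorem~\ref{t:main}, $\PC$ contains the firmly nonexpansive operators.
It is also closed and stable under composition.
\end{proof}

\begin{remark}
We add three comments.
\begin{itemize}
\item[(a)]
Theorem~\ref{t:char} is a converse of the Baillon-Haddad theorem in the
following sense. In infinite dimension, a property of the gradient steps
\eqref{e:P} that is preserved by composition and by uniform limits on
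bounded sets holds for all firmly nonexpansive operators.
\item[(b)]
Let $\HH$ be infinite-dimensional. Then $\PC$ contains the
Douglas-Rachford operator of any two maximal monotone operators. Moreover,
let $(S_t)_{t\geq 0}$ be the semigroup generated by $-A$, where $A$ is
maximal monotone. The estimate
$\|S_tx-(\Id+(t/n)A)^{-n}x\|\leq 2tn^{-1/2}\inf\|Ax\|$ of \cite{Cran71}
shows that $S_t$ is a limit of products of convex gradient steps,
uniformly on each set on which $\|x\|+\inf\|Ax\|$ is bounded.
\item[(c)]
The $k$th step in the proof of Theorem~\ref{t:main} is influenced only by
the earlier ones, and so it sees only the lower triangular part of
$\Theta$. This part supplies the skew operator $J$, while $\Theta$ itself
tends to $0$. The reduction of an iteration to a triangular system is
familiar from the Kaczmarz method \cite{Hall05,Kwap01}, and Oswald
\cite{Oswa94} used the logarithmic growth of triangular truncation in a
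worst-case analysis of successive over-relaxation.
\end{itemize}
\end{remark}

The rest of this section shows that both hypotheses of
Theorem~\ref{t:main} are needed.

\begin{corollary}
\label{c:dim}
Every firmly nonexpansive operator on $\HH$ belongs to $\PC$ if and only
if $\dim\HH\leq 1$ or $\HH$ is infinite-dimensional.
\end{corollary}
\begin{proof}
On $\RR$, a firmly nonexpansive $T$ is in $\PP$, since $\Id-T$ is
nondecreasing and nonexpansive. In view of Theorem~\ref{t:main}, only
$\HH=\RR^n$ with $n\geq 2$ remains. Let $U_\theta$ be the rotation by
$\theta$ in the first two coordinates. Then $(\Id+U_{2\pi/k})/2$ is firmly
nonexpansive, and its $k$th power tends to $U=U_\pi$. It thus suffices to
show that $U\notin\PC$.

Suppose that $\Phi=(\Id-\nabla f_N)\cdots(\Id-\nabla f_1)\in\PP_N$
satisfies $\|\Ph{}i x-Ux\|<\varepsilon$ with some margin on the closed
unit ball $X$, where $0<\varepsilon<1$. Mollifying the $f_k$ and
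multiplying them by a constant slightly less than $1$, we may assume that
all factors are smooth diffeomorphisms. Then $\Phi'(x)$ is a product of
matrices $\Id-H_k$ with $0\preceq H_k\prec\Id$, and
\[
\|\Id-\Phi'(x)\|\leq\sum_k\|H_k\|\leq-\sum_k\ln\det(\Id-H_k)
=-\ln\det\Phi'(x).
\]
The left-hand side is also at most $2$, and hence it is at most
$4(1-\det\Phi'(x))$. If $\|y\|\leq 1-\varepsilon$, Brouwer's theorem,
applied on $X$ to $x\mapsto U^{-1}(y+Ux-\Phi x)$, gives $y\in\Phi(X)$. So
the mean of $\det\Phi'$ over $X$ is at least
$(1-\varepsilon)^n\geq 1-n\varepsilon$, and the mean of $\Phi'$ is within
$4n\varepsilon$ of $\Id$. By the divergence theorem, that mean is also
within $n\varepsilon$ of $U$. Thus $\varepsilon\geq 2/(5n)$.
\end{proof}

Recall that $T$ is $\alpha$-averaged if $T=(1-\alpha)\Id+\alpha R$ for
some nonexpansive $R$. The firmly nonexpansive operators correspond to
$\alpha=1/2$, and no larger value can be allowed.

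\begin{proposition}
\label{p:over}
Let $e\in\HH$ be a unit vector, let $P_C$ be the projector onto
$C=\{x\in\HH\mid\scal{x}{e}\geq 0\}$, and let $1<\gamma\leq 2$. Then the
$\gamma/2$-averaged operator $T=\Id+\gamma(P_C-\Id)$ is not in $\PC$.
\end{proposition}
\begin{proof}
Suppose that it is. Take the paths constructed in the proof of
Theorem~\ref{t:char} for a sequence of approximants, and subtract their
values at $0$. We get nonexpansive maps $\Psi_{k,s}\colon\HH\to\HH$ that
fix $0$ and depend continuously on $s\in[0,1]$, uniformly on balls. They
satisfy $\Psi_{k,0}=\Id$ and, for $\|x\|\leq k$ and $\|y\|\leq k$,
\[
\|\Psi_{k,s}x-\Psi_{k,s}y\|\geq\|Tx-Ty\|-\tfrac1k,\qquad
\|\Psi_{k,1}x-\Psi_{k,1}y\|\leq\|Tx-Ty\|+\tfrac1k.
\]
Let $\widehat\HH$ be the ultrapower of $\HH$ along a free ultrafilter
$\mathcal U$ on the positive integers. We define $C$ and $T$ in
$\widehat\HH$ by the same formulas. Any sequence $(s_k)$ in $[0,1]$
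induces a map $\Psi=(\Psi_{k,s_k})_{\mathcal U}$ on $\widehat\HH$ with
$\Psi 0=0$ and
\begin{equation}
\label{e:sandwich}
\|Tx-Ty\|\leq\|\Psi x-\Psi y\|\leq\|x-y\|.
\end{equation}
Thus $\Psi$ preserves scalar products on $C$, and it agrees there with a
linear isometry $V\colon\widehat\HH\to\widehat\HH$.

We claim that $V$ is always surjective. The function
\[
\rho_k(s)=\inf_{\|w\|=1}\ \sup_{x\in C,\ \|x\|\leq 1}
|\scal{w}{\Psi_{k,s}x}|
\]
is continuous, and $\rho_k(0)=1$. Furthermore,
$\lim_{\mathcal U}\rho_k(s_k)=\inf_{\|w\|=1}\|V^*w\|$, which is $1$ if $V$
is surjective and $0$ otherwise. As no choice of $(s_k)$ gives the limit
$1/2$, the intermediate value theorem shows that $\min\rho_k>1/2$ for
$\mathcal U$-almost every $k$. This proves the claim.

Since $\|T(-e)-Te\|=2-\gamma<1$, for large $k$ we can choose $s_k$ such
that $\|\Psi_{k,s_k}(-e)-\Psi_{k,s_k}e\|=1$. Set $y=V^{-1}\Psi(-e)$. By
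\eqref{e:sandwich}, $\|y-x\|^2\leq 1+\|x\|^2$ for every $x\perp e$, which
forces $y=\lambda e$ for some $\lambda\in\RR$. Applying
\eqref{e:sandwich} to the points $-e$ and $0$ gives
$0<\gamma-1\leq|\lambda|\leq 1$. This is incompatible with
$|\lambda-1|=\|y-e\|=1$.
\end{proof}

\section{A rigidity theorem for short products}
\label{sec:3}

Theorem~\ref{t:main} uses very many factors. This cannot be avoided: a
product of proximity operators that almost preserves distances is almost
a translation, unless it is exponentially long. The proof combines
Theorem~\ref{t:BH} with the dyadic decomposition of Rademacher and
Menshov.

\begin{theorem}
\label{t:rigid}
Let $N\geq 2$, set $m=\lceil\log_2N\rceil$, and let
$0<\varepsilon\leq 1/(16m)$. Suppose that $\Phi\in\PP_N$ and $z\in\HH$
satisfy $\|\Phi x-\Phi z\|\geq(1-\varepsilon)\|x-z\|$ for every $x\in\HH$.
Then
\[
(\forall x\in\HH)\quad
\|(\Phi x-x)-(\Phi z-z)\|\leq 8\varepsilon\|x-z\|.
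\]
\end{theorem}
\begin{proof}
Write $\Phi=(\Id-\nabla f_N)\cdots(\Id-\nabla f_1)$ as in \eqref{e:P}, and
let $z_0=z,z_1,\ldots,z_N$ be the successive images of $z$. Replacing
$f_k$ by
\[
y\mapsto f_k(z_{k-1}+y)-f_k(z_{k-1})-\scal{y}{\nabla f_k(z_{k-1})},
\]
we may assume that $z=\Phi z=0$ and $0\leq f_k\leq q$. In particular
$f_k^*\geq 0$, and the numbers
\[
\lambda_n=\sup_{y\neq 0}\frac1{\|y\|^2}\sum_{k=1}^nf_k(y)
\qquad(0\leq n\leq N)
\]
are finite, with $\lambda_0=0$.

Fix $x_0=x\in\HH$ and set $d_k=\nabla f_k(x_{k-1})$, $x_k=x_{k-1}-d_k$,
and
\[
a_k=\scal{x_{k-1}}{d_k}=f_k(x_{k-1})+f_k^*(d_k).
\]
Theorem~\ref{t:BH} gives $\|d_k\|^2\leq a_k$, so that
$\|x_{k-1}\|^2-\|x_k\|^2\geq a_k$. Hence
\begin{equation}
\label{e:loss}
\sum_{k=1}^Na_k\leq\|x\|^2-\|\Phi x\|^2\leq 2\varepsilon\|x\|^2.
\end{equation}
For a set $I$ of indices, write $d_I=\sum_{k\in I}d_k$ and
$a_I=\sum_{k\in I}a_k$. If $I\subset\{1,\ldots,n\}$, the Fenchel-Young
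inequality yields $\scal{y}{d_I}\leq\lambda_n\|y\|^2+a_I$ for every $y$.
Taking $y=d_I/(16\varepsilon)$, we see that
\begin{equation}
\label{e:dI}
\lambda_n\leq 8\varepsilon\quad\Rightarrow\quad
(\forall I\subset\{1,\ldots,n\})\quad\|d_I\|^2\leq 32\varepsilon a_I.
\end{equation}

We prove by induction that $\lambda_n\leq 8\varepsilon$. Assume that
$\lambda_{n-1}\leq 8\varepsilon$. For $1\leq k\leq n$, the binary
expansion of $k-1$ partitions $\{1,\ldots,k-1\}$ into sets
$I(0,k),\ldots,I(m-1,k)$, where $I(j,k)$ is either empty or of the form
$\{i2^j+1,\ldots,(i+1)2^j\}$. Then $x=x_{k-1}+\sum_jd_{I(j,k)}$ and, by
convexity,
\begin{equation}
\label{e:chain}
f_k(x/2)\leq\frac12f_k(x_{k-1})
+\frac1{2m}\sum_{j=0}^{m-1}f_k\big(m\,d_{I(j,k)}\big).
\end{equation}
Fix $j$ and group the indices $k$ according to the value $I$ of $I(j,k)$.
These values are pairwise disjoint subsets of $\{1,\ldots,n-1\}$. Thus
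\eqref{e:loss} and \eqref{e:dI} give
\[
\sum_{k=1}^nf_k\big(m\,d_{I(j,k)}\big)
\leq\lambda_nm^2\sum_I\|d_I\|^2
\leq 64m^2\varepsilon^2\lambda_n\|x\|^2\leq\frac{\lambda_n}{4}\|x\|^2.
\]
Summing \eqref{e:chain} over $k$, we get
$\sum_{k\leq n}f_k(x/2)\leq(\varepsilon+\lambda_n/8)\|x\|^2$. Since $x$ is
arbitrary, $\lambda_n/4\leq\varepsilon+\lambda_n/8$, which completes the
induction.

Finally, \eqref{e:loss} and \eqref{e:dI} with $I=\{1,\ldots,N\}$ yield
$\|x-\Phi x\|^2\leq 64\varepsilon^2\|x\|^2$.
\end{proof}

\begin{corollary}
\label{c:lower}
Suppose that $\HH$ is infinite-dimensional and let $N\geq 2$. There is a
firmly nonexpansive linear operator $T$ such that no $\Phi\in\PP_N$
satisfies
\[
(\forall x\in\HH)\quad
\|\Phi x-Tx\|\leq\frac{\|x\|}{160\lceil\log_2N\rceil}.
\]
\end{corollary}
\begin{proof}
Regard $\HH$ as the real space underlying a complex Hilbert space. For
$0\leq\theta\leq\pi/2$, the operator
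\begin{equation}
\label{e:Ttheta}
T_\theta=(\cos\theta)e^{\ii\theta}\Id=(\Id+e^{2\ii\theta}\Id)/2
\end{equation}
is firmly nonexpansive, and $\|x-T_\theta x\|=(\sin\theta)\|x\|$. Set
$\varepsilon=1/(80\lceil\log_2N\rceil)$ and take $T=T_\theta$ with
$\cos\theta=1-\varepsilon/2$. An operator $\Phi$ as in the statement would
satisfy $\Phi 0=0$ and $\|\Phi x\|\geq(1-\varepsilon)\|x\|$.
Theorem~\ref{t:rigid} would then give $\sin\theta\leq 17\varepsilon/2$.
Since $\sin^2\theta=\varepsilon-\varepsilon^2/4$, this contradicts
$\varepsilon\leq 1/80$.
\end{proof}

\section{Exact factorization of linear operators}
\label{sec:4}

For linear operators we can factor exactly, with a number of factors that
matches Theorem~\ref{t:rigid}. Two preparatory results are needed.

\begin{proposition}
\label{p:matrix}
Let $N\geq 2$ be an integer such that $\eta=\pi^2/(2\ln N)\leq 1/100$.
Then the matrix $e^{-24\eta}\diag(-1,-1,1,\ldots,1)$ is a product of
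$8(N+1)$ positive contractions on $\RR^{2N}$.
\end{proposition}
\begin{proof}
We work in $\CC^N$. For $\tau\in[0,1]$, set
\[
Z=2\eta\big(\Id+(\ii\tau/\pi)\Lambda\big)\quad\text{and}\quad E=e^{-Z}.
\]
By \eqref{e:hilbert}, $\eta\Id\preceq(Z+Z^*)/2\preceq 3\eta\Id$.
Differentiating $s\mapsto\|e^{-sZ^*}x\|^2$, we deduce that
\begin{equation}
\label{e:E}
e^{-6\eta}\Id\preceq EE^*\preceq e^{-2\eta}\Id.
\end{equation}
Define $R=(\Id+E)^{-1}$, $G=(\Id-EE^*)^{1/2}$, and $Q=GR^*$. The matrix
$R$ is lower triangular, and its diagonal entries all equal
$\rho=1/(1+e^{-2\eta})$. Since $RE=\Id-R$, we have $Q^*Q=R+R^*-\Id$. Hence
the columns $v_1,\ldots,v_N$ of $Q$ satisfy $\|v_k\|^2=2\rho-1<\rho$ and
$v_k^*v_j=R_{kj}$ for $j<k$. In particular, $P_k=\Id-v_kv_k^*/\rho$ is a
positive contraction.

Let us compute $L=P_N\cdots P_1$. Given $x_0=x$, set $x_k=P_kx_{k-1}$ and
$\xi_k=v_k^*x_{k-1}/\rho$. Then $x_k=x-\sum_{j\leq k}\xi_jv_j$, and so
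$\rho\xi_k+\sum_{j<k}R_{kj}\xi_j=v_k^*x$. This means that
$R\xi=Q^*x=RGx$, i.e., $\xi=Gx$. Moreover,
$\|x_{k-1}\|^2-\|x_k\|^2=|\xi_k|^2$. Therefore
\begin{equation}
\label{e:L}
L=\Id-GR^*G\quad\text{and}\quad L^*L=\Id-G^2=EE^*.
\end{equation}
Let $L=U|L|$ be the polar decomposition. By \eqref{e:E},
$e^{-3\eta}\Id\preceq|L|\preceq\Id$. Thus
$e^{-3\eta}U=L(e^{-3\eta}|L|^{-1})$ is a product of $N+1$ positive
contractions. The unitary matrix $U$ depends continuously on $\tau$, and
it equals $\Id$ for $\tau=0$.

Now let $\tau=1$ and $v=(1,\ldots,1)/\sqrt N$. Since
$(2\eta/\pi)\ln N=\pi$, the matrix $Y=Z-\ii\pi\Id$ satisfies
$\|Yv\|\leq 2\eta+4\eta/\pi\leq 4\eta$, by \eqref{e:rows}. Furthermore,
\[
(\Id+E)v=(\Id-e^{-Y})v=\int_0^1e^{-sY}Yv\,ds
\]
and $\|e^{-sY}\|\leq 1$. It follows that $\|R\|\geq 1/(4\eta)$. In view of
\eqref{e:E} and \eqref{e:L},
\[
\|\Id-U\|\geq\|GR^*G\|-3\eta\geq\frac{1-e^{-2\eta}}{4\eta}-3\eta
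\geq\frac{1-7\eta}{2}>\frac\pi8>|1-e^{\ii\pi/8}|.
\]

We can therefore choose $\tau$ such that
$\|\Id-U\|=|1-e^{\ii\pi/8}|$. In a suitable orthonormal basis we then have
$U^4=\diag(\pm\ii,\omega_2,\ldots,\omega_N)$. Let $O$ be the real-linear
orthogonal involution that conjugates all coordinates but the first. Then
\[
(e^{-3\eta}U)^4\,O(e^{-3\eta}U)^4O=e^{-24\eta}\diag(-1,1,\ldots,1)
\]
on $\CC^N=\RR^{2N}$. This proves the result, because $OPO$ is a positive
contraction on $\RR^{2N}$ whenever $P$ is.
\end{proof}

A \emph{symmetry} is a self-adjoint orthogonal operator. We call it
\emph{balanced} if both of its eigenspaces have dimension $\dim\HH$. The
next fact is a real analogue of a theorem of Halmos and Kakutani
\cite{Halm58}.

\begin{proposition}
\label{p:sym}
If $\HH$ is infinite-dimensional, every orthogonal operator $U$ on $\HH$
is a product of four balanced symmetries.
\end{proposition}
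\begin{proof}
The space $\HH$ is an orthogonal sum of subspaces of the form
$\overline{\operatorname{span}}\{U^kx\mid k\in\mathbb Z\}$. Since
$\scal{U^jx}{U^kx}$ depends only on $|j-k|$, the rule
$U^kx\mapsto U^{-k}x$ defines a symmetry on each of them. The direct sum
$S$ of these symmetries satisfies $SUS=U^{-1}$. So $US$ is a symmetry as
well, and $U=(US)S$.

Next, any symmetry $S_0$ has an eigenspace of dimension $\dim\HH$. Let
$S_1$ be a balanced symmetry of that eigenspace, extended by the identity.
Then $S_1$ and $S_0S_1$ are balanced symmetries of $\HH$, and
$S_0=(S_0S_1)S_1$.
\end{proof}

The two conditions below are those of Wu \cite{Wu88}, who showed that
they describe the products of positive operators of arbitrary norm on a
separable complex space.

\begin{theorem}
\label{t:linear}
Suppose that $\HH$ is infinite-dimensional, and let $L\colon\HH\to\HH$ be
a bounded linear operator with $\|L\|<1$. Assume one of the following.
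\begin{enumerate}
\item
\label{t:lineari}
$\dim\ker L=\dim\ker L^*$ (for instance, $L$ is invertible).
\item
\label{t:linearii}
$\HH$ is separable and $\ran L$ is not closed.
\end{enumerate}
Then $L$ is a product of at most $\exp(500/(1-\|L\|))$ positive
contractions. Conversely, if $\HH$ is separable, every product of positive
contractions satisfies \ref{t:lineari} or \ref{t:linearii}.
\end{theorem}
\begin{proof}
Set $N=\lceil\exp(50\pi^2/(1-\|L\|))\rceil$. Then
$\eta=\pi^2/(2\ln N)\leq(1-\|L\|)/100$, so that $\|L\|<e^{-96\eta}$.
Moreover,
\[
32(N+1)+2\leq\exp\big(500/(1-\|L\|)\big).
\]
Every balanced symmetry is orthogonally equivalent to the operator
$\diag(-1,-1,1,\ldots,1)$ on $\HH^{2N}$. By Propositions~\ref{p:matrix}
and~\ref{p:sym}, $e^{-96\eta}U$ is therefore a product of $32(N+1)$
positive contractions for every orthogonal $U$.

Under \ref{t:lineari}, we can write $L=U|L|$ with $U$ orthogonal. Then
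$L=(e^{-96\eta}U)(e^{96\eta}|L|)$ is a product of $32(N+1)+1$ positive
contractions.

Now assume \ref{t:linearii}. After passing to the adjoint if necessary, we
may suppose that $\dim\ker L<\dim\ker L^*$. We use a standard argument on
operator ranges; cf.\ \cite{Fill71}. Since $\ran|L|=\ran L^*$ is not
closed, infinitely many of the spectral subspaces of $|L|$ associated with
the intervals $\left]2^{-j-1},2^{-j}\right]$ are nonzero. Divide them into
infinitely many infinite families, with closed spans $\HH_1,\HH_2,\ldots$.
On $\HH_k$, the operator $|L|$ is injective but not bounded below, so there
is a unit vector $y_k\in\HH_k\smallsetminus|L|(\HH_k)$. The closed span
$\mathcal Y$ of the $y_k$ is infinite-dimensional and orthogonal to
$\ker L$. Projecting onto each $\HH_k$ shows that
$\mathcal Y\cap\ran L^*=\{0\}$.

Choose a closed subspace $\mathcal Z$ of $\ker L^*$ whose codimension in
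$\ker L^*$ is $\dim\ker L$. Let $W$ be a partial isometry with initial
space contained in $\mathcal Y$ and final space $\mathcal Z$. Set
$A=L+\delta W$, where $\delta=e^{-96\eta}-\|L\|>0$. Then $\ker A=\ker L$
and $\ker A^*=\ker L^*\cap\mathcal Z^\perp$ have the same dimension, and
$\|A\|\leq e^{-96\eta}$. As above, $A$ is a product of $32(N+1)+1$
positive contractions, and $L=(\Id-WW^*)A$ requires only one more.

For the converse, note that a product of positive contractions is a norm
limit of invertible operators. On a separable space, an operator that
satisfies neither \ref{t:lineari} nor \ref{t:linearii} is semi-Fredholm
with nonzero index, and so it is not such a limit.
\end{proof}

\begin{corollary}
\label{c:sharp}
Suppose that $\HH$ is infinite-dimensional, let $0<r<1$, and let $N(r)$ be
the least $N$ such that $-r\Id\in\PP_N$. Then
\[
\frac12\exp\Big(\frac{\ln 2}{16(1-r)}\Big)<N(r)
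\leq\exp\Big(\frac{500}{1-r}\Big).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{t:linear}. Since $-r\Id$ is not
monotone, $N(r)\geq 2$. Set $m=\lceil\log_2N(r)\rceil$. If
$1-r\leq 1/(16m)$, then Theorem~\ref{t:rigid} gives
$1+r\leq 8(1-r)\leq 1/2$, which is false. Hence $m>1/(16(1-r))$, and we
conclude from $N(r)>2^{m-1}$.
\end{proof}

By contrast, \eqref{e:Ttheta} gives $(T_{\pi/k})^k=-\cos^k(\pi/k)\Id$, so
$-r\Id$ is a product of $O(1/(1-r))$ firmly nonexpansive operators.
Replacing resolvents by proximity operators thus has an exponential cost.

\begin{remark}
Theorem~\ref{t:main} and Corollary~\ref{c:lower} place the best constant
in \eqref{e:main} between multiples of $(\ln N)^{-1}$ and
$(\ln N)^{-1/3}$. We have not determined its exact order. Nor do we know
which nonlinear strict contractions in $\PC$ are exact products of
proximity operators.
\end{remark}

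\end{document}
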